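# Sharp Relations Between Target and Actual Returns in Return-Conditioned Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe deployment of a return-conditioned policy depends on how closely its actual returns follow its target returns. Wachi et al. (2025) bounded this gap for near-deterministic environments with continuous returns. We determine its worst-case order. Under the same environment assumptions, the horizon factor of the reward-noise term drops from $H^2$ to $H^{3/2}$, and the model error enters linearly rather than through a square root. For return densities of smoothness $\omega\le2$, reward noise of size $\delta$ contributes $H(\sqrt H\delta)^\omega$, up to coverage. We prove matching lower bounds and an extension to arbitrary stochastic dynamics. Finally, we show that sampling adds only a term of order $1/n$, so the Gaussian process term of order $1/\sqrt n$ in the earlier theorem can be absorbed into the bias.

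## 1 Introduction

Return-conditioned supervised learning (RCSL) fits a policy that takes a desired return as an input [4]. In safe reinforcement learning, this input contains both a reward and a safety cost [6]. One trained model can then serve many safety thresholds, provided that its actual returns are close to the requested ones.

Wachi et al. [13] base their safe deployment method on the following relation between a target $z$ and the expected return $J$ of the learned policy (their Theorem 1, stated formally as their Theorem 4):

$$
\Big\|J(\pi_{\hat\theta,z})-z-\frac{H^2}{\sqrt n}\mathcal F(z)\Big\|_\infty
\le \frac{2\bar C_z(H^2\epsilon+\delta)+H^2c_z(\delta)}{\eta_z}
+H^2\sqrt{\frac{\epsilon_{\mathcal P,\Phi}}2}+o_P(n^{-1/2}). \tag{1}
$$

Here $H$ is the horizon, $n$ is the number of episodes, and $\mathcal F$ is a Gaussian process (GP). The parameter $\epsilon$ bounds the probability of an atypical transition, and $\delta$ is the size of the reward noise. The quantities $\eta_z$, $\bar C_z$ and $c_z$ describe the coverage, size and continuity of the return density, and $\epsilon_{\mathcal P,\Phi}$ is the model error.

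One correction is needed before comparing with (1). The error $\epsilon_{\mathcal P,\Phi}$ is an average over targets and cannot control a single target (Proposition 1). The proof in [13] actually uses a target-specific error, which we call $\kappa'_z$.

**Our contributions.** We keep the algorithm unchanged and obtain the following terms.

| Source of error | Wachi et al. [13] | This paper |
|---|---|---|
| Accumulated reward noise | $H^2c_z(\delta)/\eta_z$ | $3H^{3/2}c_z(\delta)/\eta_z$ |
| The same, with smoothness $\omega$ | $O(H^2\delta^\omega/\eta_z)$, $\omega\le1$ | $O(H^{1+\omega/2}\delta^\omega/\eta_z)$, $\omega\le2$ |
| Last-step noise | $2\bar C_z\delta/\eta_z$ | $2\delta$ |
| Model error | $H^2\sqrt{\kappa'_z/2}$ | $3H^2\kappa'_z$ |
| Atypical transitions | $O(H^2\bar C_z\epsilon/\eta_z)$ | same order |
| Sampling | order $n^{-1/2}$ | order $n^{-1}$ |

Theorem 1 gives the first five rows and also bounds the probability that a single episode misses its target. Theorem 2 removes near-determinism, boundedness and continuity. Theorem 3 shows that the first five rows are optimal up to constants. Theorems 4 and 5 give the last row, for finite samples on average over targets and asymptotically at a fixed target.

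## 2 Related Work

**Theory of RCSL.** Brandfonbrener et al. [3] proved a tight bias bound $O(\epsilon H^2/\alpha)$ when the target has probability $\alpha>0$ in the data. Bai et al. [1] gave a reward–cost version. Wachi et al. [13], the work closest to ours, treat return densities and additive noise.

The finite-sample bound in [3] has rate $n^{-1/4}$ and needs a bounded occupancy ratio. Liu et al. [7] obtain the same rate for a variant of RCSL and leave its improvement to future work. For success conditioning, Russo [11] bounds the deployment error by the square root of the product of the excess loss and an occupancy ratio. Our bounds contain no such ratio.

**Luck in stochastic environments.** Conditioning is known to be consistent when it does not alter the transition probabilities [9, 14]. Theorem 2 is a quantitative form of this principle. It applies the decomposition of a payoff into skill and luck, due to Pan and Schölkopf [8], to the return density.

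**Hellinger methods.** Foster et al. [5] analyze behavior cloning through the Hellinger distance between trajectory laws. They obtain fast rates when the expert's returns have low variance, and we use the same mechanism. The additional difficulty in RCSL is that the conditioned training episodes need not be generated by any policy in the true environment. We handle this with the cut-and-paste and Pythagorean properties of communication protocols [2]. Our likelihood argument follows Zhang [15], and our statistical lower bound uses the unseen-state idea of Rajaraman et al. [10].

## 3 Problem Statement

We use the multi-objective setting of [13]. States and actions lie in standard Borel spaces, states record the time step, and $s_1$ is fixed. At each step $t\le H$, a kernel $T(\cdot\mid s_t,a_t)$ generates a reward vector $r_t\in[0,1]^m$ and the next state. Safe reinforcement learning is the case $m=2$.

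The context is $x_t=(s_1,a_1,r_1,\dots,s_t)$, and a policy maps contexts to action distributions. An *environment* $\Gamma$ is any kernel from $(x_t,a_t)$ to $(r_t,s_{t+1})$. We write $\pi\otimes\Gamma$ for the resulting law of an episode, and set

$$
\mathbb P^\pi=\pi\otimes T,\qquad \widehat R=\sum_{t=1}^Hr_t,\qquad J(\pi)=\mathbb E^\pi[\widehat R].
$$

Unmarked norms are $\ell^\infty$ norms.

**Dataset.** The dataset $\mathcal D$ consists of $n$ independent episodes of a behavior policy $\beta$. Let $\rho$ be the law of $\widehat R$ under $\mathbb P^\beta$.

**Goal.** For a target $z\in[0,H]^m$, we want to bound $\|J(\pi)-z\|$ when $\pi$ is learned by RCSL. Our upper bounds also control the larger quantity $\mathbb E^\pi\|\widehat R-z\|$.

## 4 Preliminaries

### 4.1 Return-Conditioned Supervised Learning

Suppose that, under $\mathbb P^\beta$, the return has a conditional density $f(z\mid x_H)$ with respect to a measure $\mu$. We take $\mu$ to be Lebesgue measure or the counting measure of a countable set. For $t<H$, we use the versions

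$$
f(z\mid x_t,a_t)=\mathbb E[f(z\mid x_{t+1})\mid x_t,a_t],\qquad
f(z\mid x_t)=\int f(z\mid x_t,a)\,\beta(da\mid x_t).
$$

The return-conditioned behavior policy $\beta_z$ is the conditional law of $a_t$ given $x_t$ and $\widehat R=z$. As in [13], it is chosen to satisfy

$$
\beta_z(da\mid x)=\frac{f(z\mid x,a)}{f(z\mid x)}\,\beta(da\mid x) \tag{2}
$$

wherever the right side is defined. At the last step, $f(z\mid x_H,a)$ means the reward density at $z-\sum_{t<H}r_t$, where that density exists. The policy is arbitrary when $f(z\mid x)=0$.

### 4.2 Decision Transformer

Given a model $\mathcal P=\{p_\theta(a\mid x,z)\}_{\theta\in\Theta}$ of action densities and a penalty $\Phi\ge0$, the learner computes

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\Big\{-\frac1{nH}\sum_{i=1}^n\sum_{t=1}^H\ln p_\theta\big(a_t^{(i)}\mid x_t^{(i)},\widehat R^{(i)}\big)+\Phi(\theta)\Big\}. \tag{3}
$$

Let $\pi_{\theta,z}$ be the policy with density $p_\theta(\cdot\mid\cdot,z)$. Let $\theta^*$ minimize

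$$
\frac1H\sum_{t=1}^H\mathbb E^\beta\,\mathrm{KL}\big(\beta_{\widehat R}(x_t)\,\|\,\pi_{\theta,\widehat R}(x_t)\big)+\Phi(\theta),
$$

and call the minimum $\epsilon_{\mathcal P,\Phi}$. We assume that these minimizers exist and that $\epsilon_{\mathcal P,\Phi}<\infty$.

### 4.3 Hindsight Environment

Conditioning on the return tilts the transitions as well as the actions. For $t<H$, define

$$
dT_z(\cdot\mid x_t,a_t)=\frac{f(z\mid x_{t+1})}{f(z\mid x_t,a_t)}\,dT(\cdot\mid s_t,a_t).
$$

Set $T_z=T$ when the denominator is zero or infinite, and also at $t=H$. Let $\mathbb Q_z=\beta_z\otimes T_z$. By Lemma 1 below, this is the law of a behavior episode conditioned on $\widehat R=z$, with its last reward drawn afresh.

For finite measures, let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *fitting error* of a policy is

$$
e_z(\pi)=\min\big\{h^2(\mathbb Q_z,\pi\otimes T_z),\ h^2(\mathbb P^{\beta_z},\mathbb P^\pi)\big\}.
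$$

Let $\kappa_z(\pi)$ and $\kappa_z'(\pi)$ be the expectations of $H^{-1}\sum_t\mathrm{KL}(\beta_z(x_t)\|\pi(x_t))$ under $\mathbb Q_z$ and $\mathbb P^{\beta_z}$, respectively. The inequality $h^2\le\mathrm{KL}$ and the chain rule give

$$
e_z(\pi)\le H\min\{\kappa_z(\pi),\kappa'_z(\pi)\}. \tag{4}
$$

## 5 Sharp Relations Between Target and Actual Returns

When $\mu$ is Lebesgue measure, the first four assumptions are those of [13].

**Assumption 1 (Near-determinism).** There are maps $\hat r,\hat s$ and constants $\epsilon_r,\epsilon_s,\delta\ge0$ with the following properties.

1. For every $(s,a)$, the next state differs from $\hat s(s,a)$ with probability at most $\epsilon_s$.
2. On the set $\{r:\|r-\hat r(s,a)\|>\delta\}$, the reward has $\mu$-density at most $\epsilon_r$ and total mass at most $\epsilon_r$.
3. If $\delta>0$, then $\beta$ ignores past rewards. Accordingly, $f(z\mid x_t)$ is taken to depend on $z$ and the past rewards only through $z-\sum_{j<t}r_j$.

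We write $\epsilon=\epsilon_r+\epsilon_s$. For Lebesgue measure, the mass bound follows from the density bound.

**Assumption 2 (Coverage).** $\eta_z:=f(z\mid s_1)\in(0,\infty)$.

**Assumption 3 (Boundedness).** $C_z:=\sup_xf(z\mid x)<\infty$. We write $\bar C_z=\max\{C_z,1\}$.

**Assumption 4 (Continuity).** $c_z(\delta):=\sup_{x,\ \|z'-z\|\le2\delta}|f(z'\mid x)-f(z\mid x)|<\infty$.

The next condition is an alternative to Assumption 4.

**Assumption 5 (Smoothness).** For some $K\ge0$ and $\omega\in(0,2]$, and for all $x_H$ and $u,v\in\mathbb R^m$,

$$
\big(\sqrt{f(u\mid x_H)}-\sqrt{f(v\mid x_H)}\big)^2\le K\|u-v\|^\omega .
$$

For $\omega\le1$, this follows from $\omega$-Hölder continuity of $f$ with constant $K$. For $\omega=2$, it follows with $K=mL/2$ from $\nabla^2f\preceq LI$ on $\mathbb R^m$, since nonnegativity then forces $\|\nabla f\|_2^2\le2Lf$.

**Theorem 1 (Relation between target and actual returns).** *Suppose Assumptions 1–3 hold. Set*

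$$
b_z=\frac{\sqrt H\,c_z(\delta)+4H\bar C_z\epsilon}{\eta_z}
\qquad\text{or}\qquad
b_z=\frac{8K(mH\delta^2)^{\omega/2}+49H\bar C_z\epsilon}{\eta_z},
$$

*under Assumption 4 or Assumption 5, respectively. Then every policy $\pi$ satisfies*

$$
\mathbb P^\pi\big(\|\widehat R-z\|>2\delta\big)\le3b_z+3e_z(\pi),
$$

*and therefore*

$$
\|J(\pi)-z\|\le\mathbb E^\pi\|\widehat R-z\|\le\varepsilon_z(\pi):=2\delta+3Hb_z+3He_z(\pi).
$$

See Appendix C for the proof. The theorem applies to $\pi_{\hat\theta,z}$ for every realization of the dataset.

**Remark 1 (Comparison).** By (4), the last term is at most $3H^2\kappa'_z$. The earlier term $H^2\sqrt{\kappa'_z/2}$ is informative only when it is below $H$. In that range, ours is at most $6/H$ times as large. Also, $2\delta\le2\bar C_z\delta/\eta_z$ always holds. The $\epsilon$ term keeps its order, with a larger absolute constant.

**Remark 2 (Safety of single episodes).** For a reward–cost target $z=(R,G)$, the realized cost exceeds $G+2\delta$ with probability at most $3b_z+3e_z(\pi)$.

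For general dynamics, define the *luck* and the *last-step error* by

$$
\lambda_z=\mathbb E^\beta\Big|\sum_{t=1}^{H-1}\big(f(z\mid x_{t+1})-f(z\mid x_t,a_t)\big)\Big|,
\qquad q_z(w)=\mathbb Q_z\big(\|\widehat R-z\|>w\big).
$$

**Theorem 2 (Arbitrary dynamics).** *Under Assumption 2 alone, every policy $\pi$ and every $w\ge0$ satisfy*

$$
\mathbb P^\pi\big(\|\widehat R-z\|>w\big)\le\Big(\sqrt{2\lambda_z/\eta_z}+\sqrt{q_z(w)}+\sqrt{e_z(\pi)}\Big)^2 .
$$

*In particular, the conclusions of Theorem 1 hold with $w$ in place of $2\delta$ and with $b_z=2\lambda_z/\eta_z+q_z(w)$.*

See Appendix B for the proof. The sum defining $\lambda_z$ is a martingale, and the absolute value is taken after summation. The resulting cancellation gives the gain of $\sqrt H$.

**Remark 3 (Gaussian state noise).** Suppose each transition is driven by independent noise $\xi_t\sim\mathcal N(0,\sigma^2I)$, and $f(z\mid x_{t+1})$ is $L$-Lipschitz in $\xi_t$ for the Euclidean norm. Typically $\epsilon_s=1$ here, so (1) is vacuous. The Gaussian Poincaré inequality bounds each conditional variance by $L^2\sigma^2$, so $\lambda_z\le L\sigma\sqrt H$. Lemma 1 gives $q_z(1)=0$ for $\rho$-almost every $z$, because redrawing one reward moves the return by at most one. For these targets,

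$$
\|J(\beta_z)-z\|\le1+2H^{3/2}L\sigma/\eta_z .
$$

We next show that Theorem 1 has the correct order in $H$, $\delta$, $\epsilon$, coverage and model error simultaneously.

**Theorem 3 (Sharpness).** *There is an absolute constant $c_0>0$ with the following property. Let $H\ge35$, $\omega\in(0,2]$, $\epsilon\in(0,1]$, $\delta\in[0,1]$, $\eta\in(0,1/2]$ and $\kappa\ge0$. There are an instance with $m=1$ and Lebesgue $\mu$, a target $z$, and a policy $\pi$ such that Assumptions 1–5 hold with*

$$
\eta_z\ge\eta,\qquad C_z\le3,\qquad K\le12,\qquad\kappa_z(\pi)\le\kappa,
$$

*and*

$$
J(\pi)-z\ge c_0\Big[\delta+H\min\Big\{1,\ \frac{(\sqrt H\delta)^\omega+H\epsilon}{\eta}+H\kappa\Big\}\Big].
$$

*For $\omega=1$, the instance also satisfies $c_z(\delta)\le8\delta$.*

See Appendix D for the proof. Theorem 1, inequality (4) and the trivial bound $H$ give a matching upper bound. The case $\omega=1$ shows that the exponent $3/2$ under Assumption 4 is optimal.

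## 6 Guarantees for the Learned Policy

### 6.1 Finite-Sample Guarantee

We first explain why a bound in terms of $\epsilon_{\mathcal P,\Phi}$ has to average over targets.

**Proposition 1.** *There is an instance satisfying the assumptions of [13, Theorem 4] for which (1) fails.*

*Proof.* Take $H=m=1$ and an odd number $k\ge3$ of actions. Action $a$ has reward uniform on $[(a-1)/k,a/k)$, and $\beta$ is uniform. At $z=1/2$, we have $\epsilon=c_z(\delta)=0$, $\eta_z=C_z=1$ and $\delta=1/(2k)$.

Let $\Theta=[-1,1]$ and $\Phi(\theta)=\theta^2$. Let $\pi_{\theta,z}=\beta_z$, except that for $z$ in the central interval it is an equal mixture of $\beta_z$ and action $k$. The risk is $(\ln2)/k+\theta^2$. Thus $\hat\theta=\theta^*=0$, the regularity conditions of [13] hold, and the GP term vanishes. At $z=1/2$, inequality (1) would give

$$
\frac{1-1/k}4\le\frac1k+\sqrt{\frac{\ln2}{2k}},
$$

which is false for large $k$. ∎

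Let $N_n$ be the smallest size of a set $\Theta_0\subseteq\Theta$ such that every $\theta$ has some $\theta_0\in\Theta_0$ with

$$
e^{-1/(nH)}p_{\theta_0}\le p_\theta\le e^{1/(nH)}p_{\theta_0}\quad\text{pointwise}. \tag{5}
$$

For a finite model, $N_n\le|\Theta|$. If $\Theta\subset\mathbb R^d$ is bounded and $\ln p_\theta$ is uniformly Lipschitz in $\theta$, then $\ln N_n=O(d\ln(nH))$.

**Theorem 4 (Fast rate).** *Let $\nu\le B\rho$ be a probability distribution on targets to which Theorem 1 applies. Then, for every $n$,*

$$
\mathbb E_{\mathcal D}\int\|J(\pi_{\hat\theta,z})-z\|\,d\nu
\le2\delta+3H\int b_z\,d\nu+3BH^2\epsilon_{\mathcal P,\Phi}+\frac{6BH(1+\ln N_n)}n .
$$

*The same bound holds for arbitrary dynamics with the replacements in Theorem 2.*

*In that form, the order $H\ln N_n/n$ is optimal. For $H\ge2$ and $1\le d\le n$, there are a family of instances and a common model of size $2^d$, with $\lambda_z=q_z(0)=\epsilon_{\mathcal P,\Phi}=0$, such that every learner has expected error at least $(H-1)d/(8n)$ under $\nu=\rho$ on some instance.*

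See Appendix E for the proof.

**Remark 4 (Discrete returns).** Take counting measure, $\delta=0$, a finite model, and a single target of probability $\alpha$. Then $B=1/\alpha$, and

$$
\mathbb E_{\mathcal D}\|J(\pi_{\hat\theta,z})-z\|\le\frac{3H}\alpha\Big(4H\epsilon+H\epsilon_{\mathcal P,\Phi}+\frac{2(1+\ln|\Theta|)}n\Big).
$$

At constant confidence, the learning error in [3, Corollary 3] is of order $C_fH^2\alpha^{-1}[(\ln|\Theta|/n)^{1/4}+\sqrt{\epsilon_{\mathcal P,\Phi}}]$, where $C_f$ is an occupancy ratio. That result also needs bounded log-likelihoods and coverage at every state.

### 6.2 The Gaussian Process Term

At a fixed target, we use asymptotic normality as in [13]. We also state explicitly a differentiability condition for the delta method.

**Assumption 6 (Regularity).** We have $\Theta\subset\mathbb R^d$ and $\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,\Sigma)$. The densities $g_u$ of the episode laws $\mathbb P^{\pi_{\theta^*+u,z}}$ are differentiable in quadratic mean [12]. That is, for some square-integrable score $S_z$,

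$$
\sqrt{g_u}=\sqrt{g_0}+\tfrac12u^\top S_z\sqrt{g_0}+o_{L^2}(\|u\|).
$$

With expectations under $\pi_{\theta^*,z}$, define

$$
I_z=\mathbb E[S_zS_z^\top],\qquad D_z=\mathbb E[(\widehat R-z)S_z^\top],\qquad\mathcal G_n(z)=\sqrt n\,D_z(\hat\theta-\theta^*).
$$

The finite-dimensional laws of $\mathcal G_n$ converge to those of a centered GP with kernel $\mathsf k(z,z')=D_z\Sigma D_{z'}^\top$. This process plays the role of $H^2\mathcal F$ in (1).

**Theorem 5 (The bias controls the GP).** *Suppose Assumption 6 and the assumptions of Theorem 1 hold, and let $\varepsilon^*_z=\varepsilon_z(\pi_{\theta^*,z})$. Then, for a fixed instance,*

$$
\big\|J(\pi_{\hat\theta,z})-z-n^{-1/2}\mathcal G_n(z)\big\|\le\varepsilon_z^*+o_P(n^{-1/2}), \tag{6}
$$

$$
\max_j\mathsf k(z,z)_{jj}\le H\varepsilon^*_z\,\|\Sigma^{1/2}I_z\Sigma^{1/2}\|_{\mathrm{op}}, \tag{7}
$$

$$
\|J(\pi_{\hat\theta,z})-z\|\le2\varepsilon^*_z+O_P(1/n). \tag{8}
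$$

See Appendix F for the proof. Inequality (6) has the form of (1), with the sharp bias. By (7), the GP vanishes whenever this bias bound does. By (8), it can be dropped at the cost of doubling the bias.

## 7 Conclusion

We determined the worst-case gap between target and actual returns for near-deterministic RCSL with return densities, and extended the upper bound to arbitrary dynamics. Reward noise acts at scale $\sqrt H\delta$, model error acts linearly, and sampling adds a term of order $1/n$.

**Limitations.** Theorem 3 treats $m$, $C_z$ and $K$ as constants, and it concerns RCSL rather than all offline algorithms. Bounds at a single continuous target involve the fitting error at that target. As in [13], the learner is assumed to solve (3) exactly.

## References

[1] W. Bai, C. Zhang, Q. Xu, C. Chen, C. Zhou, and H. Qian. Conditional sequence modeling for safe reinforcement learning. arXiv:2602.08584, 2026.

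[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68:702–732, 2004.

[3] D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.

[4] L. Chen et al. Decision transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.

[5] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[6] Z. Liu et al. Constrained decision transformer for offline safe reinforcement learning. *ICML*, 2023.

[7] Z. Liu, Y. Yang, R. Wang, P. Xu, and D. Zhou. How to provably improve return conditioned supervised learning? arXiv:2506.08463, 2025.

[8] H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.

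[9] K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

[10] N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[11] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

[12] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] A. Wachi, K. Miyaguchi, T. Tanabe, R. Sato, and Y. Akimoto. A provable approach for end-to-end safe reinforcement learning. arXiv:2505.21852, 2025.

[14] M. Yang, D. Schuurmans, P. Abbeel, and O. Nachum. Dichotomy of control: Separating what you can control from what you cannot. *ICLR*, 2023.

[15] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 34:2180–2210, 2006.

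# Appendix

## A Error Analysis

For probability measures, write $\mathsf A(P,Q)=\int\sqrt{dP\,dQ}$, so that $h^2=2-2\mathsf A\le2\,\mathrm{TV}$. Extending two laws by the same kernel leaves $h$ unchanged. For a bounded function $g\ge0$, Minkowski's inequality gives

$$
\sqrt{\mathbb E_Pg}\le\sqrt{\mathbb E_Qg}+\sqrt{\sup g}\;h(P,Q). \tag{9}
$$

For a scalar $c\ge0$, we have $h^2(Q,cP)=1+c-2\sqrt c\,\mathsf A\ge1-\mathsf A^2\ge1-\mathsf A$. Hence

$$
h^2(Q,P)\le2h^2(Q,cP). \tag{10}
$$

Fix $z$ satisfying Assumption 2, and abbreviate

$$
M_t=f(z\mid x_t),\qquad\bar M_t=f(z\mid x_t,a_t),\qquad\Lambda_z=h^2(\mathbb Q_z,\mathbb P^{\beta_z}).
$$

Under $\mathbb P^\beta$, the sequence $M_1,\bar M_1,M_2,\dots,M_H$ is a nonnegative martingale starting at $\eta_z$.

**Lemma 1.** *The law of $x_H$ under $\mathbb Q_z$ has density $M_H/\eta_z$ with respect to its law under $\mathbb P^\beta$. If $z\sim\rho$ and the episode is drawn from $\mathbb Q_z$, then $(z,x_H,a_H)$ has the law of $(\widehat R,x_H,a_H)$ under $\mathbb P^\beta$.*

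*Proof.* For $t<H$, the action step multiplies the density by $\bar M_t/M_t$, and the transition multiplies it by $M_{t+1}/\bar M_t$. These factors telescope. Once the density is zero it stays zero, as does the nonnegative martingale. This proves the first claim.

The joint law of $(z,x_H)$ is therefore $f(z\mid x_H)\,\mu(dz)\,\mathbb P^\beta(dx_H)$. Finally, $\beta_z(x_H)$ is the correct conditional law of $a_H$ by definition. ∎

The next lemma separates the effect of the environment from the fitting error. Its proof is the protocol argument of [2], with the policy and the environment as the two players.

**Lemma 2.** *For every policy $\pi$,*

$$
\tfrac12\Lambda_z\le h^2(\mathbb Q_z,\mathbb P^\pi)\le\big(\sqrt{\Lambda_z}+\sqrt{e_z(\pi)}\big)^2 .
$$

*Proof.* Let $\pi_0=(\beta_z+\pi)/2$ and $\Gamma_0=(T_z+T)/2$. Define nonnegative functions of the episode by

$$
u_1^2=\prod_t\frac{d\beta_z}{d\pi_0},\quad u_2^2=\prod_t\frac{d\pi}{d\pi_0},\quad
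v_1^2=\prod_t\frac{dT_z}{d\Gamma_0},\quad v_2^2=\prod_t\frac{dT}{d\Gamma_0}.
$$

The four policy–environment pairs have densities $u_i^2v_j^2$ with respect to $\pi_0\otimes\Gamma_0$. Integrating against this law gives

$$
\mathsf A(\mathbb Q_z,\mathbb P^\pi)=\int u_1u_2v_1v_2=\mathsf A(\mathbb P^{\beta_z},\pi\otimes T_z).
$$

Consequently,

$$
h(\mathbb Q_z,\mathbb P^\pi)=h(\mathbb P^{\beta_z},\pi\otimes T_z)\le\sqrt{\Lambda_z}+h(\mathbb Q_z,\pi\otimes T_z).
$$

The triangle inequality also gives $h(\mathbb Q_z,\mathbb P^\pi)\le\sqrt{\Lambda_z}+h(\mathbb P^{\beta_z},\mathbb P^\pi)$. Together these prove the upper bound.

For the lower bound, $2u_1u_2\le u_1^2+u_2^2$ gives

$$
2\mathsf A(\mathbb Q_z,\mathbb P^\pi)\le\mathsf A(\mathbb Q_z,\mathbb P^{\beta_z})+\mathsf A(\pi\otimes T_z,\mathbb P^\pi)\le\mathsf A(\mathbb Q_z,\mathbb P^{\beta_z})+1.
$$

Substituting $\mathsf A=1-h^2/2$ finishes the proof. ∎

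To bound $\Lambda_z$, it now suffices to construct any policy whose episode law is close to $\mathbb Q_z$.

**Lemma 3.** $\Lambda_z\le2\lambda_z/\eta_z$.

*Proof.* Let

$$
X_t=\eta_z+\sum_{j<t}(\bar M_j-M_j),\qquad Z=\sum_{t<H}(M_{t+1}-\bar M_t).
$$

Then $M_H=X_H+Z$, $\mathbb E^\beta Z=0$ and $\mathbb E^\beta|Z|=\lambda_z$. The variable $X_{t+1}$ is a function of $(x_t,a_t)$, and $\mathbb E^\beta[X_{t+1}\mid x_t]=X_t$.

For $t<H$, define

$$
\pi(da\mid x_t)=\frac{X_{t+1}^+}{\mathbb E^\beta[X_{t+1}^+\mid x_t]}\,\beta(da\mid x_t)\quad\text{if }X_t>0,
$$

and let $\pi=\beta$ otherwise. The denominator is at least $X_t$ and is almost surely finite. At step $H$, let $\pi=\beta_z$.

Let $Y_t/\eta_z$ be the density of $x_t$ under $\mathbb P^\pi$ with respect to $\mathbb P^\beta$. We show by induction that $Y_t\le X_t^+$. Equality holds at $t=1$. If $X_t\le0$, then $Y_t=Y_{t+1}=0$. If $X_t>0$, then $Y_{t+1}\le Y_tX_{t+1}^+/X_t\le X_{t+1}^+$.

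By Lemma 1 and $M_H\ge0$,

$$
\eta_z\mathrm{TV}(\mathbb P^\pi,\mathbb Q_z)=\mathbb E^\beta(Y_H-M_H)^+\le\mathbb E^\beta(X_H-M_H)^+=\mathbb E^\beta(-Z)^+=\lambda_z/2 .
$$

Lemma 2 now gives $\Lambda_z\le2h^2(\mathbb Q_z,\mathbb P^\pi)\le4\,\mathrm{TV}(\mathbb P^\pi,\mathbb Q_z)\le2\lambda_z/\eta_z$. ∎

## B Proof of Theorem 2

Apply (9) to the indicator of $\{\|\widehat R-z\|>w\}$, and then use Lemma 2:

$$
\mathbb P^\pi(\|\widehat R-z\|>w)\le\big(\sqrt{\Lambda_z}+\sqrt{q_z(w)}+\sqrt{e_z(\pi)}\big)^2\le3\big(\Lambda_z+q_z(w)+e_z(\pi)\big). \tag{11}
$$

Lemma 3 gives the stated probability bound. Since $\|\widehat R-z\|\le H$,

$$
\mathbb E^\pi\|\widehat R-z\|\le w+H\,\mathbb P^\pi(\|\widehat R-z\|>w), \tag{12}
$$

which gives the last claim. ∎

## C Proof of Theorem 1

Note that $\eta_z\le C_z$. The theorem is trivial when $\epsilon\ge1$, so assume $\epsilon<1$. By (11) and (12), it suffices to show that $\Lambda_z+q_z(2\delta)\le b_z$. This follows by adding the bound of Lemma 4 to that of Lemma 5 or Lemma 6.

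Let $G_t$ be the event that $s_{t+1}=\hat s(s_t,a_t)$ and $\|r_t-\hat r(s_t,a_t)\|\le\delta$. Given $(x_t,a_t)$, it has probability at least $1-\epsilon$ under $T$.

**Lemma 4.** $q_z(2\delta)\le2\bar C_z\epsilon/\eta_z$.

*Proof.* Let $F(x_H)$ be the set of actions $a$ with $\|z-\sum_{t<H}r_t-\hat r(s_H,a)\|>\delta$. On this set, $f(z\mid x_H,a)\le\epsilon_r$. By (2) and Lemma 1,

$$
\mathbb Q_z(a_H\in F(x_H))=\eta_z^{-1}\,\mathbb E^\beta\big[M_H\,\beta_z(F(x_H)\mid x_H)\big]\le\epsilon_r/\eta_z .
$$

For any other action, a miss by more than $2\delta$ requires $\|r_H-\hat r(s_H,a_H)\|>\delta$. This has probability at most $\epsilon_r\le C_z\epsilon_r/\eta_z$. ∎

**Lemma 5.** *Under Assumption 4, $\Lambda_z\le\big(\sqrt H\,c_z(\delta)+4(H-1)C_z\epsilon\big)/\eta_z$.*

*Proof.* Work under $\mathbb P^\beta$. Let $\widetilde M_t=\mathbb E[M_{t+1}\mid x_t,a_t,G_t]$, and set

$$
U_t=(M_{t+1}-\widetilde M_t)\mathbf 1_{G_t},\qquad V_t=(M_{t+1}-\widetilde M_t)\mathbf 1_{G_t^c}.
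$$

Then $\mathbb E[U_t\mid x_t,a_t]=0$ and

$$
M_{t+1}-\bar M_t=U_t+V_t-\mathbb E[V_t\mid x_t,a_t].
$$

Given $(x_t,a_t)$, two outcomes in $G_t$ have the same next state, and their rewards satisfy $\|r-r'\|\le2\delta$. By Assumption 1, the resulting contexts $x,x'$ satisfy $f(z\mid x')=f(z+r-r'\mid x)$. So, on $G_t$, the variable $M_{t+1}$ ranges over an interval of length at most $c_z(\delta)$. Hence $\mathbb EU_t^2\le c_z(\delta)^2/4$.

The $U_t$ are orthogonal, and $\mathbb E|V_t|\le C_z\epsilon$. Therefore

$$
\lambda_z\le\tfrac12\sqrt H\,c_z(\delta)+2(H-1)C_z\epsilon .
$$

Now apply Lemma 3. ∎

**Lemma 6.** *Under Assumption 5, $\Lambda_z\le\big(8K(mH\delta^2)^{\omega/2}+47HC_z\epsilon\big)/\eta_z$.*

*Proof.* Let $\widehat T$ be $T$ conditioned on $G_t$, and let $\widehat{\mathbb P}^\pi=\pi\otimes\widehat T$. Coupling step by step gives, for every $\pi$,

$$
h^2(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le2H\epsilon. \tag{13}
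$$

Our comparison policy will use $\beta_z$ at step $H$. It therefore suffices to consider laws of $x_H$.

Let $\bar r(s,a)$ be the mean reward under $\widehat T$, and set

$$
W=\sum_{t<H}\big(r_t-\bar r(s_t,a_t)\big),\qquad X=f(z+W\mid x_H).
$$

Under $\widehat{\mathbb P}^\beta$, the summands of $W$ are martingale differences, and each coordinate has variance at most $\delta^2$. Thus $\widehat{\mathbb E}^\beta\|W\|^2\le mH\delta^2$. Assumption 5 and Jensen's inequality give

$$
\widehat{\mathbb E}^\beta\big(\sqrt{M_H}-\sqrt X\big)^2\le\zeta:=K(mH\delta^2)^{\omega/2}. \tag{14}
$$

In particular, $c:=\widehat{\mathbb E}^\beta X$ is finite.

Under $\widehat T$, the actions determine the states. By Assumption 1, the shift by $W$ cancels the reward noise, so $X$ is a function of $a_1,\dots,a_{H-1}$ alone. Also, given these actions, the rewards are independent with the laws specified by $\widehat T$. Both statements are immediate when $\delta=0$.

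Let $\pi$ ignore its observations and draw these actions from their $\widehat{\mathbb P}^\beta$-law reweighted by $X/c$. If $c=0$, draw them arbitrarily. In both cases, $X\widehat{\mathbb P}^\beta=c\,\widehat{\mathbb P}^\pi$.

Using (10), Lemma 1, the bound $M_H\le C_z$, (13) and (14), we obtain

$$
\begin{aligned}
h(\mathbb Q_z,\widehat{\mathbb P}^\pi)
&\le\sqrt{2/\eta_z}\;h(M_H\mathbb P^\beta,X\widehat{\mathbb P}^\beta)\\
&\le\sqrt{2/\eta_z}\,\big[h(M_H\mathbb P^\beta,M_H\widehat{\mathbb P}^\beta)+h(M_H\widehat{\mathbb P}^\beta,X\widehat{\mathbb P}^\beta)\big]\\
&\le\sqrt{2/\eta_z}\,\big[\sqrt{2HC_z\epsilon}+\sqrt\zeta\big].
\end{aligned}
$$

Another use of (13), with $\eta_z\le C_z$, gives

$$
h(\mathbb Q_z,\mathbb P^\pi)\le\eta_z^{-1/2}\big[(2+\sqrt2)\sqrt{HC_z\epsilon}+\sqrt{2\zeta}\big].
$$

By Lemma 2, $\Lambda_z\le\big[4(2+\sqrt2)^2HC_z\epsilon+8\zeta\big]/\eta_z$. Finally, $4(2+\sqrt2)^2<47$. ∎

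## D Proof of Theorem 3

We give one instance for each of the four terms. Choosing the instance with the largest gap loses only a constant factor.

**Common construction.** Define the probability density

$$
\tau(u)=(\omega+1)2^\omega\big(\min\{u,1-u\}^+\big)^\omega .
$$

At step $H$, action $a\in[0,1]$ earns reward $a$, and $\beta$ has density $\tau$. The policy $\beta_z$ plays the remaining target whenever $\tau$ is positive there.

Every $f(\cdot\mid x_H)$ is a translate of $\tau$, and every earlier $f(\cdot\mid x)$ is a mixture of translates. Hence $C_z\le\tau(1/2)=\omega+1\le3$. Since $u\mapsto u^{\omega/2}$ is subadditive, Assumption 5 holds with $K=(\omega+1)2^\omega\le12$. For $\omega=1$, the function $\tau$ is $4$-Lipschitz, so $c_z(\delta)\le8\delta$.

Let $k=\lfloor(H-3)/2\rfloor$, so that $k\ge\max\{16,H/3\}$. An episode has the following phases:

1. a choice between *safe* and *risky*;
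2. a first block of $k$ steps;
3. a middle step;
4. a second block of $k$ steps, each paying $1$ if an *alarm* is on and $0$ otherwise;
5. at most one idle step, followed by step $H$.

Unspecified rewards are zero, and all actions are equivalent where no choice is described. The state records only the time, the branch and the alarm. The behavior policy ignores rewards.

The safe branch will have the alarm off and will leave a remaining target of $1/2$ at step $H$. So $\beta_z$ achieves exactly $z$ on that branch. Let $\beta$ choose it with probability $\eta/(\omega+1)\le1/2$, and write $\varphi=f(z\mid s_1,\text{risky})$. Then $\eta_z=\eta+y$ with $y\ge\varphi/2$, and

$$
\beta_z(\text{risky}\mid s_1)=\frac y{\eta+y}\ge\frac12\min\Big\{1,\frac\varphi{2\eta}\Big\}. \tag{15}
$$

**Accumulated noise.** Assume $\delta>0$. Let $z=k/2+1$ and $\sigma=\min\{\sqrt k\,\delta,1/8\}$. The safe branch pays $1/2$ at each step of the first block and at the middle step.

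On the risky branch, the first block pays $1/2-\sigma\xi_t/\sqrt k$ at each step, where the $\xi_t$ are independent uniform signs. The remaining target is then $1+Y$, where $Y=\sigma k^{-1/2}\sum_t\xi_t$. At the middle step, $\beta$ chooses uniformly between two actions:

- *Wait* pays $0$ and leaves the alarm off.
- *Gamble* pays $1/2$ and turns the alarm on with probability $1-\epsilon'$, where $\epsilon'=\min\{\epsilon,1/2\}$.

This instance satisfies Assumption 1. We have $\mathbb EY^2=\sigma^2$ and $\mathbb EY^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\sigma/2)\ge3/16$, and Chebyshev's inequality gives $\mathbb P(|Y|\ge1/2)\le1/16$. By symmetry,

$$
\mathbb P(\sigma/2\le-Y<1/2)\ge\tfrac1{16},\qquad\mathbb P(0\le Y<1/2)\ge\tfrac14 .
$$

On the first event, waiting gives return density $\tau(1+Y)\ge\sigma^\omega$ at $z$. Hence $\varphi\ge\sigma^\omega/32$.

On the second event, waiting gives density zero, while gambling gives at least $\epsilon'\tau(1/2+Y)>0$. So (2) forces $\beta_z$ to gamble. On the risky branch, the alarm therefore turns on with probability at least $1/8$. Since $\widehat R-z\ge k\mathbf 1_{\text{alarm}}-(1+Y)$ there,

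$$
\mathbb E^{\beta_z}[\widehat R-z\mid\text{risky}]\ge k/8-1\ge k/16 .
$$

This holds however $\beta_z$ acts where $f=0$. By (15),

$$
J(\beta_z)-z\ge\frac k{32}\min\Big\{1,\frac{\sigma^\omega}{64\eta}\Big\}.
$$

Finally, $\sigma^\omega\ge\min\{(\sqrt H\delta)^\omega/3,\,1/64\}$ and $\eta\le1/2$. The gap is thus at least a constant times $H\min\{1,(\sqrt H\delta)^\omega/\eta\}$.

**Atypical transitions.** This instance extends the lucky-outcome example of [3] over the horizon. Let $z=1/2$. The risky branch starts with the alarm on. Each step of the first block turns it off permanently with probability $\epsilon'=\min\{\epsilon,1/(2k)\}$.

The alarm is turned off with total probability $p=1-(1-\epsilon')^k\in[k\epsilon'/2,1/2]$. Hence $\varphi\ge p$, and the mean excess return on the risky branch is at least $(k-1)/2$. By (15), $J(\beta_z)-z$ is at least a constant times $H\min\{1,H\epsilon/\eta\}$.

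**Model error.** Use the previous instance with $\epsilon'=0$, so that $\beta_z$ always chooses the safe branch. Let $\pi$ choose the risky branch with probability $1-e^{-H\kappa}$ and agree with $\beta_z$ at later steps. Then $\kappa_z(\pi)=\kappa$, and

$$
J(\pi)-z\ge(k-\tfrac12)(1-e^{-H\kappa})\ge\tfrac k4\min\{1,H\kappa\}.
$$

**Last-step noise.** Assume $\delta>0$. Let all rewards before step $H$ be zero, and let $z=1/2$, so that $\eta_z\ge1$. Put $\gamma=\min\{\delta,1/4\}$ and $I=[1/2-\gamma/2,\,1/2+\gamma]$.

Merge the last-step actions in $I$ into one action. Give it nominal reward $1/2$ and actual reward drawn from $\tau$ conditioned on $I$. The return density is still $\tau$, and $\beta_z$ plays the merged action. The density $\tau$ is symmetric about $1/2$ and lies between $\tau(1/2)/4$ and $\tau(1/2)$ on $I$. Therefore

$$
J(\beta_z)-z=\frac{\int_{1/2+\gamma/2}^{1/2+\gamma}(u-\tfrac12)\tau(u)\,du}{\int_I\tau(u)\,du}\ge\frac{(\gamma/2)^2/4}{3\gamma/2}=\frac\gamma{24}\ge\frac\delta{96}.
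$$

This completes the proof. ∎

## E Proof of Theorem 4

**Upper bound.** By Theorems 1 and 2 and $\nu\le B\rho$, it suffices to prove

$$
\mathbb E_{\mathcal D}\int e_z(\pi_{\hat\theta,z})\,d\rho\le H\epsilon_{\mathcal P,\Phi}+\frac{2(1+\ln N_n)}n. \tag{16}
$$

We may assume $N_n<\infty$. Consider the following laws of $(z,x_H,a_H)$:

$$
\mathbf Q=\rho(dz)\,\mathbb Q_z,\qquad\mathbf Q_\theta=\rho(dz)\,(\pi_{\theta,z}\otimes T_z).
$$

By Lemma 1, the observations $O_i=(\widehat R^{(i)},x_H^{(i)},a_H^{(i)})$ are independent with law $\mathbf Q$. Since $\epsilon_{\mathcal P,\Phi}<\infty$, the policy $\beta_z$ has an action density $p^\circ$ almost everywhere under $\mathbf Q$. Define

$$
L_\theta=\prod_{t=1}^H\frac{p_\theta(a_t\mid x_t,z)}{p^\circ(a_t\mid x_t,z)},\qquad
\ell_n(\theta)=-\frac1n\sum_i\ln L_\theta(O_i),\qquad
\Psi(\theta)=-2\ln\mathbb E_{\mathbf Q}\sqrt{L_\theta}.
$$

The factors $\rho$ and $T_z$ are common to both laws, so $\mathbb E_{\mathbf Q}\sqrt{L_\theta}=\mathsf A(\mathbf Q,\mathbf Q_\theta)$. Hence

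$$
\int e_z(\pi_{\theta,z})\,d\rho\le h^2(\mathbf Q,\mathbf Q_\theta)\le\Psi(\theta). \tag{17}
$$

Let $\Theta_0$ be a smallest set satisfying (5), and put

$$
\Omega=\sum_{\theta\in\Theta_0:\ \Psi(\theta)<\infty}\exp\Big(\frac n2\big(\Psi(\theta)-\ell_n(\theta)\big)\Big).
$$

By independence, each summand has mean one. Thus $\mathbb E\ln\Omega\le\ln N_n$.

By (3) and $\Phi\ge0$, we have $\ell_n(\hat\theta)\le\ell_n(\theta^*)+H\Phi(\theta^*)$, which is almost surely finite. Choose $\theta_0\in\Theta_0$ for $\hat\theta$ as in (5). Then

$$
\Psi(\hat\theta)\le\Psi(\theta_0)+1/n,\qquad\ell_n(\theta_0)\le\ell_n(\hat\theta)+1/n .
$$

Any element of $\Theta_0$ with $\Psi=\infty$ has $\ell_n=\infty$ almost surely. So $\theta_0$ appears in the sum defining $\Omega$, and $\Psi(\theta_0)\le\ell_n(\theta_0)+(2/n)\ln\Omega$. Combining these inequalities gives

$$
\Psi(\hat\theta)\le\ell_n(\theta^*)+H\Phi(\theta^*)+\frac{2(1+\ln\Omega)}n .
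$$

Since $\mathbb E\ell_n(\theta^*)+H\Phi(\theta^*)=H\epsilon_{\mathcal P,\Phi}$, taking expectations and using (17) proves (16).

**Lower bound.** Index the instances by $v\in\{0,1\}^d$, and set $v_0=0$. The first step pays zero. Whatever the action, it moves to each state $j\in\{1,\dots,d\}$ with probability $1/(2n)$, and to state $0$ otherwise.

At step 2, the behavior policy chooses $a\in\{0,1\}$ uniformly. In state $j$, the steps $2,\dots,H$ all pay $1$ if $a=v_j$, and all pay $0$ otherwise. These transitions are deterministic.

The possible returns are $0$ and $H-1$. For both, $f(z\mid x_2)=1/2$ in every state $j$. Hence $\lambda_z=q_z(0)=0$. Take the model consisting of the $2^d$ return-conditioned behavior policies, with $\Phi=0$. Then $\epsilon_{\mathcal P,\Phi}=0$.

Draw $v$ uniformly. A given state $j\ge1$ is absent from the data with probability $(1-1/(2n))^n\ge1/2$. On that event, $v_j$ is still uniform given the data. So any learner chooses the wrong action there with probability $1/2$, which causes an error of $H-1$.

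Both targets are extreme returns, so errors cannot cancel. The average error is at least

$$
d\cdot\frac1{2n}\cdot\frac12\cdot\frac12\cdot(H-1)=\frac{(H-1)d}{8n},
$$

and some $v$ attains at least this average. ∎

## F Proof of Theorem 5

Squaring the expansion in Assumption 6 gives $g_u=g_0+u^\top S_zg_0+o_{L^1}(\|u\|)$. Integrating the bounded function $\widehat R-z$ yields

$$
J(\pi_{\theta^*+u,z})=J(\pi_{\theta^*,z})+D_zu+o(\|u\|).
$$

Take $u=\hat\theta-\theta^*=O_P(n^{-1/2})$ and apply Theorem 1 to $\pi_{\theta^*,z}$. This proves (6).

By the Cauchy–Schwarz inequality, with expectations under $\pi_{\theta^*,z}$,

$$
\mathsf k(z,z)_{jj}=\sup_{\|v\|_2=1}\Big(\mathbb E\big[(\widehat R_j-z_j)S_z^\top\Sigma^{1/2}v\big]\Big)^2
\le\mathbb E(\widehat R_j-z_j)^2\;\|\Sigma^{1/2}I_z\Sigma^{1/2}\|_{\mathrm{op}}.
$$

Theorem 1 gives $\mathbb E(\widehat R_j-z_j)^2\le H\,\mathbb E\|\widehat R-z\|\le H\varepsilon^*_z$. This proves (7).

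Finally, apply (9) with $g=\|\widehat R-z\|\le H$ and square:

$$
\mathbb E^{\pi_{\hat\theta,z}}\|\widehat R-z\|\le2\varepsilon_z^*+2H\,h^2\big(\mathbb P^{\pi_{\hat\theta,z}},\mathbb P^{\pi_{\theta^*,z}}\big).
$$

By Assumption 6, the squared distance equals $\frac14u^\top I_zu+o(\|u\|^2)=O_P(1/n)$. This proves (8). ∎
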